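# A Short Proof of Bandwidth Consistency for Nonparametric Regression from Independent Sources

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence rates of Gerard and Schucany for adaptive local linear bandwidths, with one data source or two, are derived from one exact least squares identity and Chebyshev's inequality. The setting is an interior point of a smooth quantile design, a mean function whose second derivative is Lipschitz of order $\gamma$ and nonzero at that point, and a nondegenerate second order kernel of compact support and bounded variation. Consistency is obtained for trial bandwidths of order $n^{-\rho}$, $0<\rho<1/5$. A brief supplement settles which of the stated rates remain true for $1/5\le\rho<1$.

**Key Words:** adaptive bandwidth, local linear, orthogonal polynomial

## 1. Introduction

Let responses $y_i$ be observed at design points $x_i$ according to

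$$y_i=m(x_i)+\varepsilon_i,\qquad i=1,\ldots,n.$$

The best bandwidth for a local linear estimate of $m(t)$ depends on the unknown bias of that estimate. For kernel estimators, Schucany (1995) estimates the bias at several trial bandwidths and smooths the squared estimates by least squares. Gerard and Schucany (Technical Report TR-275), cited below as GS, carry this adaptive bandwidth (AB) method over to local linear regression. Their bias estimate is the difference between a local linear and a local quadratic fit. Their main result, Theorem 1, gives the rate of convergence of the selected bandwidth, and their Theorem 3 extends it to two independent sources.

The argument in GS works with two sequences of weights, one for each fit, and invokes a central limit theorem. Their appendix draws on three lemmas that are stated without proof: an integral approximation and an equivalent kernel representation for each fit, of the kind studied by Müller (1987). The usual alternative is to expand the inverse moment matrix of each fit; see Ruppert and Wand (1994) or Fan and Gijbels (1996).

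Neither fit needs to be analyzed. Their difference is exactly a multiple of one regression coefficient, and in that form its expansion can be read off. The only system to be solved has two unknowns. Equivalent kernels are not needed, and the proof of consistency uses no limit theorem for the errors.

The ingredients are classical. The identity is a case of the partial regression formula of Frisch and Waugh (1933). For local polynomials it says that a local linear estimator, corrected for bias at the same bandwidth, is the local quadratic estimator; see Calonico, Cattaneo, and Titiunik (2014). Sidorenko and Riedel (2018) expand smoothing weights in orthogonal polynomials. The bound on a Riemann sum by total variation is in Pólya and Szegő (1972). The use of Taylor's theorem and the final passage from bias estimates to bandwidths follow GS. The contribution here is the short, complete proof that results from combining these ideas.

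Section 2 gives the conditions and Section 3 states the theorems. One correction is unavoidable. GS state their rates for trial bandwidths of order $n^{-\rho}$ with $\rho>0$, but their rate for the estimated bias coefficient is false for $1/5<\rho<1$. We prove this, and we prove their rates in every other case with $0<\rho<1$.

## 2. Methodology

### 2.1 Background

The errors $\varepsilon_i$ are independent with a common distribution of mean zero and variance $\sigma^2\in(0,\infty)$. The design is $x_i=F^{-1}(i/(n+1))$, where $F$ has density $f$ on $[0,1]$. For a kernel $K$, write $k_r=\int u^rK(u)\,du$ and $Q=\int K^2(u)\,du$. Three conditions are in force throughout.

**(C1)** The point $t\in(0,1)$ is fixed, $f(t)>0$, and $f'(t)$ is finite.

**(C2)** For some $M<\infty$ and $0<\gamma\le1$, we have $|m''(a)-m''(b)|\le M|a-b|^\gamma$ on $[0,1]$.

**(C3)** $K$ vanishes outside $[-1,1]$, has bounded variation, and satisfies

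$$k_0=1,\qquad k_1=0,\qquad k_2\ne0,\qquad D=k_4-k_2^2-k_3^2/k_2\ne0.$$

These spell out the setting of GS for interior estimation. Bounded variation is weaker than their requirement of a finite derivative for $K$, understood as usual to mean a bounded one. The conditions on $k_2$ and $D$ say that the limiting linear and quadratic fits are nonsingular. Both are automatic for $K\ge0$, since $D=\int K(u)(u^2-k_3u/k_2-k_2)^2du$. For symmetric $K$, $D$ is the denominator in Lemma 3 of GS.

Given a bandwidth $h$, put $u_i=(x_i-t)/h$. The local fit of degree $d$ is the polynomial $P$ of degree at most $d$ that solves the normal equations

$$\sum_{i=1}^nK(u_i)\,u_i^r\,\bigl(y_i-P(u_i)\bigr)=0,\qquad r=0,\ldots,d. \tag{2.1}$$

Its value $P(0)$ is $\hat m_{LL}(t;h)$ when $d=1$ and $\hat m_{LQ}(t;h)$ when $d=2$. Set

$$\beta=\tfrac12k_2m''(t),\qquad B=\beta^2,\qquad A=Q/f(t).$$

If $m''(t)\ne0$, the asymptotic mean squared error $Bh^4+\sigma^2A/(nh)$ of $\hat m_{LL}$ is smallest at

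$$h_{opt}=\left[\frac{\sigma^2A}{4nB}\right]^{1/5}.$$

### 2.2 Combining Two Sources

Now let two independent samples, $s=1,2$, share the mean function $m$. Each follows the model above, with its own size $n_s$, variance $\sigma_s^2$, and design density $f_s$ satisfying (C1). Define

$$v_s=\frac{\sigma_s^2}{n_sf_s(t)},\qquad c=\frac{v_2}{v_1+v_2},\qquad \sigma_E^2=\frac{v_1v_2}{v_1+v_2}. \tag{2.2}$$

The estimator recommended by GS averages the two local linear fits with weights $c$ and $1-c$. For $m''(t)\neq0$, its common bandwidth is

$$h_E=\left[\frac{\sigma_E^2Q}{4B}\right]^{1/5}.$$

## 3. Bandwidth Selection

### 3.1 The AB Method for One Source

Fix positive constants $C_1,\ldots,C_q$ and take the trial bandwidths

$$h_j=C_jn^{-\rho},\qquad 0<\rho<1.$$

This range of $\rho$ is the standing requirement of GS that $h\to0$ and $nh\to\infty$. Given a variance estimator $\hat\sigma^2$, the method computes

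$$\hat b_j=\hat m_{LL}(t;h_j)-\hat m_{LQ}(t;h_j),\qquad
\hat B=\frac{\sum_jh_j^4\hat b_j^2}{\sum_jh_j^8},\qquad
\hat h=\left[\frac{\hat\sigma^2A}{4n\hat B}\right]^{1/5}. \tag{3.1}$$

An estimator may be defined arbitrarily on events whose probability tends to zero. Terms written $O(\cdot)$ are nonrandom.

**Theorem 1** (Theorem 1 of GS)

Assume (C1)–(C3).

i) If $0<\rho\le1/5$, then

$$\hat B=B+O(n^{-\rho\gamma})+O_p\bigl(n^{-(1-5\rho)/2}\bigr).$$

ii) If $0<\rho<1$, $m''(t)\ne0$, and $\hat\sigma^2=\sigma^2+O_p(n^{-1/2})$, then

$$\hat h=h_{opt}\Bigl[1+O(n^{-\rho\gamma})+O_p\bigl(n^{-(1-5\rho)/2}\bigr)\Bigr].$$

In particular, $\hat h/h_{opt}\to1$ in probability when $\rho<1/5$.

### 3.2 The Common Bandwidth for Two Sources

Suppose that $n_1/n_2$ has a finite positive limit. In the grid and the rates, $n$ may then be any one of $n_1$, $n_2$, and $n_1+n_2$. Substituting variance estimators $\hat\sigma_s^2$ in (2.2) gives $\hat v_s$, $\hat c$, and $\hat\sigma_E^2$. Let $\hat b_{sj}$ be the bias estimate from source $s$ at $h_j$. Compute $\hat B$ as in (3.1), with $\hat b_j$ replaced by

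$$\hat b_{cj}=\hat c\,\hat b_{1j}+(1-\hat c)\,\hat b_{2j},$$

and put $\hat h_E=[\hat\sigma_E^2Q/(4\hat B)]^{1/5}$. GS print $A$ in place of $Q$ here. Their equation (2.8) shows that $Q$ is intended, the design densities being already part of $\hat\sigma_E^2$.

**Theorem 2** (Theorem 3 of GS)

Assume (C1)–(C3) for both sources, that $n_1/n_2$ has a finite positive limit, and that $\hat\sigma_s^2=\sigma_s^2+O_p(n_s^{-1/2})$ for $s=1,2$.

i) If $0<\rho\le1/5$, then

$$\hat B=B+O(n^{-\rho\gamma})+O_p\bigl(n^{-(1-5\rho)/2}\bigr).$$

ii) If $0<\rho<1$ and $m''(t)\ne0$, then

$$\hat h_E=h_E\Bigl[1+O(n^{-\rho\gamma})+O_p\bigl(n^{-(1-5\rho)/2}\bigr)\Bigr].$$

### 3.3 Small Trial Bandwidths

For $\rho\ge1/5$ the stochastic rate no longer tends to zero, so the expansions do not assert consistency. The next result supplies part ii) of both theorems in that range. It also shows that the restriction in part i) cannot be removed.

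**Theorem 3**

In the setting of either Theorem 1 or Theorem 2, if $1/5\le\rho<1$, then

$$1/\hat B=O_p(n^{1-5\rho}).$$

Consequently, the expansion in part i) of each theorem is false whenever $1/5<\rho<1$.

All proofs are in the Appendix.

## 4. Conclusions

The bias estimate of the AB method is a multiple of the coefficient of one orthogonal quadratic. It therefore removes the linear part of $m$ exactly and responds to the quadratic part through a single factor, which is close to $k_2$. The Taylor remainder and the noise need only crude bounds, and they produce the two error terms in the theorems. A second source adds little to the proof, because a weighted average of two bias estimates has the same expansion as each of them.

## 5. Appendix

In the two lemmas, $h$ is any sequence with $h\to0$ and $nh\to\infty$. Write

$$N=nhf(t),\qquad \delta=h+\frac1{nh}.$$

**Lemma 1**

If $g$ has bounded variation and vanishes outside $[-1,1]$, then

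$$\frac1N\sum_{i=1}^ng(u_i)=\int g(u)\,du+O(\delta).$$

*Proof.* Since $F^{-1}$ is monotone, the total variation of $G(v)=g\bigl((F^{-1}(v)-t)/h\bigr)$ is at most that of $g$. The point $i/(n+1)$ lies in $((i-1)/n,\,i/n)$. Hence $g(u_i)=G(i/(n+1))$ differs from the average of $G$ on that interval by at most the variation of $G$ there. Summing over $i$ gives

$$\sum_{i=1}^n g(u_i)=n\int_0^1G(v)\,dv+O(1)=nh\int_{-1}^1g(u)f(t+hu)\,du+O(1).$$

By (C1), $f(t+hu)=f(t)+O(h)$ uniformly for $|u|\le1$. Divide by $N$. ∥

**Lemma 2**

For large $n$ both fits exist and are unique, and $\hat b=\hat m_{LL}(t;h)-\hat m_{LQ}(t;h)$ satisfies

$$\hat b/h^2=\beta+O(h^\gamma)+O_p\bigl((nh^5)^{-1/2}\bigr).$$

*Proof.* Put $\langle a,b\rangle=N^{-1}\sum_iK(u_i)a_ib_i$, identifying a polynomial with its values at the $u_i$. By Lemma 1, $S_r=\langle1,u^r\rangle=k_r+O(\delta)$. Choose

$$p(u)=u^2-\alpha u-\lambda$$

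orthogonal to $1$ and $u$. This means that

$$S_0\lambda+S_1\alpha=S_2,\qquad S_1\lambda+S_2\alpha=S_3.$$

The determinant tends to $k_2\ne0$, so Cramer's rule gives $\lambda=k_2+O(\delta)$ and $\alpha\to k_3/k_2$. Therefore

$$\langle p,p\rangle=\langle p,u^2\rangle=S_4-\alpha S_3-\lambda S_2\to D\ne0.$$

In the basis $1,u,p$, the equations (2.1) for the quadratic fit separate into those for the linear fit and one equation for the coefficient of $p$. Thus both fits are unique, and the fitted quadratic is the fitted line plus $p\,\langle p,y\rangle/\langle p,p\rangle$. Since $p(0)=-\lambda$, we obtain the exact identity

$$\hat b=\lambda\frac{\langle p,y\rangle}{\langle p,p\rangle}=\sum_{i=1}^nw_iy_i,\qquad w_i=\frac{\lambda K(u_i)p(u_i)}{N\langle p,p\rangle}. \tag{5.1}$$

The $w_i$ are uniformly $O(1/N)$ and vanish unless $|u_i|\le1$. There are $O(N)$ such indices, by Lemma 1 applied to the indicator of $[-1,1]$. Uniformly over these indices, Taylor's theorem and (C2) give

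$$y_i=m(t)+m'(t)hu_i+\tfrac12m''(t)h^2u_i^2+O(h^{2+\gamma})+\varepsilon_i.$$

The linear functional (5.1) sends $1$ and $u$ to zero and $u^2$ to $\lambda$. Hence

$$\hat b=\tfrac12\lambda m''(t)h^2+O(h^{2+\gamma})+\sum_iw_i\varepsilon_i.$$

The last sum has mean zero and variance $\sigma^2\sum w_i^2=O(1/N)$, so it is $O_p((nh)^{-1/2})$ by Chebyshev's inequality. Divide by $h^2$ and use $\lambda=k_2+O(\delta)$, noting that $\delta\le h^\gamma+(nh^5)^{-1/2}$ for large $n$. ∥

Below, $R_n$ denotes any quantity of the form $O(n^{-\rho\gamma})+O_p(n^{-(1-5\rho)/2})$.

**Proof of Theorem 1**

i) Lemma 2 gives $\hat b_j/h_j^2=\beta+R_n$. For $\rho\le1/5$ both rates in $R_n$ are bounded, so $(\hat b_j/h_j^2)^2=B+R_n$. The result follows because $\hat B$ is a fixed weighted average of these squares:

$$\hat B=\sum_{j=1}^q\pi_j\bigl(\hat b_j/h_j^2\bigr)^2,\qquad \pi_j=\frac{C_j^8}{\sum_lC_l^8}. \tag{5.2}$$

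ii) Here $B>0$ and

$$\hat h/h_{opt}=(\hat\sigma^2/\sigma^2)^{1/5}\,(\hat B/B)^{-1/5}.$$

The first factor is $1+O_p(n^{-1/2})$. If $\rho<1/5$, both rates in $R_n$ tend to zero, so the second factor is $1+R_n$ by i) and the mean value theorem. If $\rho\ge1/5$, Theorem 3 shows that the product is $O_p(1)$, which implies the claim. ∥

**Proof of Theorem 2**

Each $\hat v_s$ has relative error $O_p(n^{-1/2})$. Sums, products, and quotients of positive quantities preserve this order of relative error, so

$$\hat c=c+O_p(n^{-1/2}),\qquad \hat\sigma_E^2/\sigma_E^2=1+O_p(n^{-1/2}). \tag{5.3}$$

Lemma 2 gives $\hat b_{sj}/h_j^2=\beta+R_n$ for each source. Since $0<c<1$, it follows that $\hat b_{cj}/h_j^2=\beta+R_n$. The proof of Theorem 1 now applies, with $\hat b_{cj}$ for $\hat b_j$ and $\hat\sigma_E^2/\sigma_E^2$ for $\hat\sigma^2/\sigma^2$. ∥

This completes the argument for $\rho<1/5$. The remaining proof concerns only $\rho\ge1/5$ and does not use the conclusions of Theorems 1 and 2.

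**Proof of Theorem 3**

We use the following case of the Lindeberg theorem. If the $\varepsilon_i$ are independent with a fixed common distribution of mean zero and variance $\sigma^2\in(0,\infty)$, and nonrandom weights satisfy $\max_iw_i^2/\sum w_i^2\to0$, then $\sum w_i\varepsilon_i/(\sigma^2\sum w_i^2)^{1/2}$ is asymptotically standard normal.

Take $h=h_1$ and consider one source. Since $\sum w_iu_i^2=\lambda\to k_2\ne0$, the Cauchy–Schwarz inequality $\lambda^2\le O(N)\sum w_i^2$ bounds $N\sum w_i^2$ away from zero. Also $\max_i w_i^2=O(N^{-2})$, so the Lindeberg theorem applies to (5.1). Thus there are constants $\mu_n$ and $\tau_n>0$ with

$$(\hat b-\mu_n)/\tau_n\xrightarrow{d}\mathcal N(0,1),\qquad \tau_n^{-2}=O(nh). \tag{5.4}$$

For two sources, $c\hat b_{11}+(1-c)\hat b_{21}$ also satisfies (5.4), by independence and the inequality $c^2+(1-c)^2\ge1/2$. By (5.3) and Lemma 2, this combination differs from $\hat b_{c1}$ by

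$$(\hat c-c)(\hat b_{11}-\hat b_{21})=O_p(n^{-1/2})=o_p(\tau_n).$$

So (5.4) holds with $\hat b=\hat b_{c1}$ as well.

Distribution functions converge uniformly when their limit is continuous, and the standard normal density is less than $1/2$. Whatever the values of $\mu_n$, it follows that

$$\limsup_{n\to\infty}P\bigl(|\hat b|\le\eta\tau_n\bigr)\le\eta\qquad\text{for every }\eta>0.$$

Hence $\hat b^{-2}=O_p(nh)$. Keeping only the first term of (5.2) gives

$$1/\hat B\le\frac{h^4}{\pi_1\hat b^2}=O_p(nh^5)=O_p(n^{1-5\rho}).$$

Finally, for $\rho>1/5$ the expansion in part i) would give $\hat B=O_p(n^{(5\rho-1)/2})$. Multiplying the two bounds would yield $1=O_p(n^{-(5\rho-1)/2})$, which is impossible. ∥

## References

Calonico, S., Cattaneo, M.D., and Titiunik, R. (2014), Robust Nonparametric Confidence Intervals for Regression-Discontinuity Designs, *Econometrica 82*, 2295-2326.

Fan, J. and Gijbels, I. (1996), *Local Polynomial Modelling and Its Applications*, London: Chapman and Hall.

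Frisch, R. and Waugh, F.V. (1933), Partial Time Regressions as Compared with Individual Trends, *Econometrica 1*, 387-401.

Gerard, P.D. and Schucany, W.R., *Nonparametric Regression from Independent Sources*, Technical Report SMU/DS/TR-275, Department of Statistical Science, Southern Methodist University.

Müller, H.G. (1987), Weighted Local Regression and Kernel Methods for Nonparametric Curve Fitting, *Journal of the American Statistical Association 82*, 231-238.

Pólya, G. and Szegő, G. (1972), *Problems and Theorems in Analysis I*, Berlin: Springer-Verlag.

Ruppert, D. and Wand, M.P. (1994), Multivariate Locally Weighted Least Squares Regression, *The Annals of Statistics 22*, 1346-1370.

Schucany, W.R. (1995), Adaptive Bandwidth Choice for Kernel Regression, *Journal of the American Statistical Association 90*, 535-540.

Sidorenko, A. and Riedel, K.S. (2018), Optimal Boundary Kernels and Weightings for Local Polynomial Regression, arXiv:1803.06044.
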